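# Limits of Adaptive Identification of Time-delay Systems Using a Grid of Candidate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive identifiers for systems with unknown delays attach a coefficient to each delay in a finite grid, which is assumed to contain the true delays. The price of violating this assumption is studied for plants of order $n$ in companion form, operating in a periodic regime. If two neighbouring candidates are $h$ apart, every algorithm that is exact on the grid amplifies some combination of off-grid terms, accompanied by an arbitrarily small disturbance, by the factor $4^{n-1}(n-1)!\,h^{-n}$. For the gradient identifier and a stable regime, the same bound holds to first order for a single echo and no disturbance, for all persistently exciting periodic inputs and all admissible gains. A linear correction of that identifier comes arbitrarily close to the constant at stable delay-free linear plants. In a linear example with sufficiently high injection gain, the state error vanishes while the parameter error is of exact order $\delta h^{-n-1}$, where $\delta$ is the distance from the delay to the grid. Refining the grid can therefore make the estimates diverge.

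## 1. Introduction

This work concerns on-line identification of plants whose coefficients and delays are both unknown. The problem becomes linear in the unknowns if one fixes a finite set of candidate delays and estimates a coefficient for each. The true delays are then read off from the nonzero coefficients.

In Orlov et al. (2003, 2009), this approach was developed for linear plants. In Furtat and Orlov (2020), it was extended to nonlinear plants with output measurements. Their convergence theorem assumes that every true delay is a candidate, and the cost they attribute to superfluous candidates is a longer transient. The recent guarantees of Boussard et al. (2026) for stochastic delay equations also require the true lags to belong to the model. In Pecile et al. (2024), large libraries of delays are noted to be prone to overfitting. Misspecified finite sets of delay-free models are treated in Chatzikiriakos and Iannelli (2026), and grid mismatch in compressed sensing in Chi et al. (2011).

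The closest results come from econometrics. In Sims (1971), the least-squares coefficients of a discrete lag model are expressed through the underlying continuous lag distribution. In Geweke (1978), the lags of one regressor are shown to contaminate the coefficients of the others, and sufficient conditions are given for recovering the model as the grid is refined.

Physical delays rarely lie on a prescribed grid, and refinement is the obvious remedy. To our knowledge, no lower bound on the resulting error that covers all inputs and gains has been available. Put

$$K_n=4^{n-1}(n-1)!\,.$$

For plants of order $n$ in companion form with a periodic regime, and a gap $h$ between neighbouring candidates, the paper establishes the following.

1. Off-grid terms of total relative weight $\eta$, together with an arbitrarily small disturbance, force the error $K_n\eta h^{-n}$ on every algorithm that is exact on the grid (Theorem 1).
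2. In a stable regime, the gradient identifier has first-order sensitivity at least $K_nh^{-n}$ to some single echo. This holds for every persistently exciting periodic input and all gains that satisfy its Lyapunov–Krasovskii inequality (Theorem 2). The bound extends to estimators that respond linearly to small perturbations, and in that class $K_n$ is sharp (Theorem 3).
3. For a linear plant with one weak off-grid input term, a multisine input and high injection gain, the identifier converges globally to a false model. Its error has exact order $\delta h^{-n-1}$ (Theorem 4). Given the tunings, divergence under refinement occurs even for one fixed plant and one fixed input (Corollary 1).

Several tools are classical. Trading point delays for an integral is the model transformation analysed in Gu and Niculescu (2000). The number $K_n$ and the extremal spline below come from Louboutin's time-optimal transition problem, see Schoenberg (1971). The correction in Theorem 3 uses a modulating function (Shinbrot, 1957). The grouping of frequencies in Section 5 is that of derivative sampling (Linden and Abramson, 1960).

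Section 2 sets up the problem. Sections 3 and 4 treat arbitrary identifiers and the gradient identifier, respectively. Section 5 presents the example, and Section 6 concludes.

*Notations.* The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. The symbol $\mathrm{col}$ stacks vectors, $D=d/dt$, and $\mathrm i$ is the imaginary unit. The segment of $\chi$ over the last delay interval is $\chi_t$, with supremum norm $\|\chi_t\|$. Upper and lower limits are taken as $t\to\infty$.

## 2. Problem Formulation

Let $0=\tau_0<\tau_1<\dots<\tau_k$, $k\ge1$, be the candidate delays. The plant is

$$\dot x(t)=Jx(t)+T_0\big[\theta^{\rm T}\Phi(t)+d(t)\big],\qquad y(t)=Cx(t),\tag{1}$$

$$\Phi(t)=\mathrm{col}\{w(t-\tau_0),\dots,w(t-\tau_k)\},\qquad w=\mathrm{col}\{x,\varphi(x),\psi(y),u\}.$$

Here $u$ and $y$ are scalar, $J$ is the $n\times n$ upper shift matrix, and $T_0=\mathrm{col}\{0,\dots,0,1\}$. Thus $x=\mathrm{col}\{z,\dot z,\dots,z^{(n-1)}\}$ and $z^{(n)}=f+d$, where $f=\theta^{\rm T}\Phi$. The known nonlinearities $\varphi,\psi$ may be absent. The entry of $\theta$ that multiplies $z(t-\tau_j)$ is denoted by $a_j$.

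For $d=0$ we call (1) a *grid plant*. This is the matched model of Furtat and Orlov (2020) in companion form, the form of their simulation example. Their identifier reads

$$\dot{\hat x}=J\hat x+T_0\hat\theta^{\rm T}\hat\Phi+\sum_{i=0}^kY_i\,e(t-\tau_i),\qquad \dot{\hat\theta}=\Gamma\hat\Phi e.\tag{2}$$

Here $\varepsilon=x-\hat x$, $e=C\varepsilon$, and $\hat\Phi$ is $\Phi$ with $x,\varphi(x)$ replaced by $\hat x,\varphi(\hat x)$. The injection is written through the measured error, so $Y_i\in\mathbb R^n$. Any $\Gamma=\Gamma^{\rm T}>0$ is allowed.

Each result below specifies which of the following assumptions it needs.

**Assumption 1.** The function $\varphi$ is $C^1$ and globally Lipschitz, and $\psi$ is continuous. The input is piecewise continuous and $T$-periodic. The grid plant has a $T$-periodic solution $x^0$. Signals evaluated along it carry the superscript $0$.

**Assumption 2.** The input is persistently exciting: $\int_0^T\Phi^0\Phi^{0\rm T}dt>0$.

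**Assumption 3.** For the solutions of (1) that equal $x^0$ for $t\le0$, one has $\sup|x-x^0|\to0$ as $\sup|d|\to0$.

**Assumption 4.** The gains are *admissible*: there are $P>0$, $S_i\ge0$ and $\alpha>0$ such that $PT_0=C^{\rm T}$ and

$$2\varepsilon_0^{\rm T}P\Big[J\varepsilon_0-\sum_{i=0}^kY_iC\varepsilon_i+T_0\theta^{\rm T}(\Phi-\hat\Phi)\Big]+\sum_{i=1}^k\big(\varepsilon_0^{\rm T}S_i\varepsilon_0-\varepsilon_i^{\rm T}S_i\varepsilon_i\big)\le-\alpha|\varepsilon_0|^2\tag{3}$$

for all values of $x(t-\tau_i)$ and $\varepsilon_i=\varepsilon(t-\tau_i)$.

Assumption 3 holds, for instance, for exponentially stable linear plants.

Inequality (3) is what the matrix inequality of Furtat and Orlov (2020) is designed to certify. Call the output *minimum phase* if $CT_0>0$ and $c(s)=C\,\mathrm{col}\{1,s,\dots,s^{n-1}\}$ is Hurwitz. In that case, for each $\theta$, Assumption 4 holds with

$$Y_0=\lambda T_0,\qquad Y_1=\dots=Y_k=0\tag{4}$$

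and all sufficiently large $\lambda$. Indeed, the passification theorem (Fradkov, 1976) gives $P>0$, $\lambda_0$ and $\alpha>0$ with $PT_0=C^{\rm T}$ and

$$P(J-\lambda_0T_0C)+(J-\lambda_0T_0C)^{\rm T}P\le-(k+2)\alpha I.$$

Take $\ell$ such that $|\theta^{\rm T}(\Phi-\hat\Phi)|\le\ell\sum_i|\varepsilon_i|$. Young's inequality then gives (3) with $S_i=\alpha I$ whenever $2\alpha(\lambda-\lambda_0)\ge(k+1)\ell^2$.

A *delayed term* $g$ is a finite linear combination of components of $w$ with arbitrary nonnegative delays. The main instance is the *echo* $g(t)=f(t-\tau)$. Let the plant start on $x^0$, with $d=bg$. An estimate $\hat a(t)$ of $a_j$ has *sensitivity* $\kappa$ to $g$ if

$$\limsup|\hat a(t)-a_j-b\kappa|=o(|b|)\quad\text{as }b\to0.$$

To separate bias from ripple, the estimates of (2) are averaged over a period: $\bar\theta(t)=T^{-1}\int_{t-T}^t\hat\theta(s)\,ds$. The entry of $\bar\theta$ corresponding to $a_j$ is $\bar a_j$.

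The goal is to determine how small the effect of off-grid terms can be made by the choice of input, gains and algorithm.

## 3. Lower bound for an arbitrary identifier

Fix $j<k$ and put $h=\tau_{j+1}-\tau_j$. Let $q$ be a polynomial of degree at most $n-1$, and let $F^{(n-1)}$ be absolutely continuous. Integration by parts gives

$$(-1)^n\int_{\tau_j}^{\tau_{j+1}}qF^{(n)}d\sigma=\sum_{m=0}^{n-1}(-1)^m\Big[q^{(n-1-m)}F^{(m)}\Big]_{\sigma=\tau_{j+1}}^{\sigma=\tau_j}.\tag{5}$$

For $F(\sigma)=z(t-\sigma)$, every term on the right is a constant multiple of a component of $\Phi(t)$. Hence

$$\int_{\tau_j}^{\tau_{j+1}}q(\sigma)f^0(t-\sigma)\,d\sigma=\Delta_q^{\rm T}\Phi^0(t),\tag{6}$$

where the entry of $\Delta_q$ at $z(t-\tau_j)$ is the constant $q^{(n-1)}$.

Let $U_{n-1}(\cos\phi)=\sin n\phi/\sin\phi$ be the Chebyshev polynomial of the second kind, and set

$$q_*(\sigma)=h^{-1}U_{n-1}\big(2(\sigma-\tau_j)/h-1\big).$$

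The polynomial $U_{n-1}$ has leading coefficient $2^{n-1}$, and $\int_{-1}^1|U_{n-1}|=2$. Therefore

$$\int_{\tau_j}^{\tau_{j+1}}|q_*|\,d\sigma=1,\qquad q_*^{(n-1)}=K_nh^{-n}.\tag{7}$$

**Theorem 1.** *Let Assumption 1 hold, and let $\eta,\nu>0$. There exist a vector $\theta'$, finitely many delays $\sigma_i\in(\tau_j,\tau_{j+1})$, weights with $\sum|b_i|\le\eta$, and a disturbance with $\sup|v|\le\nu$ such that $x^0$ also solves*

$$z^{(n)}(t)=\theta'^{\rm T}\Phi(t)+\sum_ib_i\,\theta^{\rm T}\Phi(t-\sigma_i)+v(t),\tag{8}$$

*and $a_j'-a_j=K_n\eta h^{-n}$. Consequently, any algorithm that recovers $\theta$ from the input and output of the grid plant has asymptotic error $K_n\eta h^{-n}$ in the coefficient $a_j'$ of plant (8).*

**Proof.** Take $\theta'=\theta+\eta\Delta_{q_*}$. By (6),

$$(z^0)^{(n)}(t)=\theta'^{\rm T}\Phi^0(t)-\eta\int_{\tau_j}^{\tau_{j+1}}q_*(\sigma)f^0(t-\sigma)\,d\sigma .$$

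Divide the gap into $m$ equal cells $I_i$, pick $\sigma_i$ inside $I_i$, and put $b_i=-\eta\int_{I_i}q_*$. By (7), $\sum|b_i|\le\eta$ and $a_j'-a_j$ is as stated. Equation (8) holds with

$$|v(t)|\le\eta\max|q_*|\sum_i\int_{I_i}|f^0(t-\sigma)-f^0(t-\sigma_i)|\,d\sigma .$$

The function $f^0$ is periodic and piecewise continuous. The number of cells that meet a jump is therefore bounded independently of $t$ and $m$, and these cells contribute $O(1/m)$. On the other cells the integrand tends to zero uniformly as $m\to\infty$. So $\sup|v|\le\nu$ for large $m$. The two plants produce identical data, which gives the last assertion. ∎

**Remark 1.** Large coefficients are not needed. For $h\le1$ and $\eta=h^n/K_n$, the norm $|\theta'-\theta|_1$ is bounded in terms of $n$, while the error equals one. Nonuniform placement does not help, since some gap is at most $\tau_k/k$. If the delays present in $\theta$ do not exceed $\tau_k-\tau_{j+1}$, then all delays of (8) lie within the range of the grid.

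## 4. Case of the gradient identifier

Theorem 1 uses many off-grid terms and a disturbance. For identifier (2), a single echo suffices. Put $\tilde\theta=\theta-\hat\theta$ and $\chi=\mathrm{col}\{\varepsilon,\tilde\theta\}$. Then

$$\begin{aligned}\dot\varepsilon&=J\varepsilon-\sum_{i=0}^kY_ie(t-\tau_i)+T_0\big[\theta^{\rm T}(\Phi-\hat\Phi)+\tilde\theta^{\rm T}\hat\Phi+d\big],\\ \dot{\tilde\theta}&=-\Gamma\hat\Phi e.\end{aligned}\tag{9}$$

The following lemma adds a perturbation estimate to the usual convergence argument.

**Lemma 1.** *Let Assumptions 1, 2 and 4 hold, and fix the initial data of (2). Let $(x^1,u,d^1)$ satisfy (1), with $x^1-x^0$ and $d^1$ decaying exponentially.*

*(a) Along this solution, $\chi(t)\to0$.*

*(b) There are a constant $M$ and a linear map $L$ from $T$-periodic functions to parameter vectors, bounded in the $L^1(0,T)$ norm and independent of the initial data, such that*

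$$L[\Delta^{\rm T}\Phi^0]=\Delta\quad\text{for all }\Delta,\tag{10}$$

*and the following holds. For each $\gamma>0$ there is $\nu>0$ such that, along any solution $(x,u',d)$ of (1) that is uniformly within $\nu$ of $(x^1,u,d^1)$, initial interval included,*

$$\limsup|\chi|\le M\limsup|d|,\tag{11}$$

$$\limsup\big|\bar\theta-\theta-L[d^0]\big|\le M\limsup|d-d^0|+\gamma\limsup|d|\tag{12}$$

*for every bounded $T$-periodic function $d^0$.*

**Proof.** The two parts are treated in turn.

### 4.1 Convergence analysis

Use the functional of Furtat and Orlov (2020),

$$V=\varepsilon^{\rm T}P\varepsilon+\tilde\theta^{\rm T}\Gamma^{-1}\tilde\theta+\sum_{i=1}^k\int_{t-\tau_i}^t\varepsilon^{\rm T}S_i\varepsilon\,ds .$$

By (3) and $PT_0=C^{\rm T}$,

$$\dot V\le-\alpha|\varepsilon|^2+2ed^1\le-\tfrac\alpha2|\varepsilon|^2+\tfrac2\alpha|C|^2|d^1|^2 .$$

Thus $\chi$ is bounded and $\varepsilon\in L^2$. By (9), $\dot\varepsilon$ is bounded, so $\varepsilon\to0$.

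The rest of (a) uses $\varepsilon\to0$ but not Assumption 4. We have $\hat\Phi-\Phi^0\to0$ and $\dot{\tilde\theta}\to0$. Integrating the last row of the $\varepsilon$-equation over $[t,t+s]$ gives

$$\max_{0\le s\le T}\Big|\tilde\theta(t)^{\rm T}\int_t^{t+s}\Phi^0\Big|=o(1)\big(1+|\tilde\theta(t)|\big).$$

By Assumption 2, the left side is a norm of $\tilde\theta(t)$. This norm depends continuously and periodically on $t$, so it is at least a fixed positive multiple of $|\tilde\theta(t)|$. Hence $\tilde\theta\to0$.

### 4.2 Perturbation analysis

Linearize (9) at $\chi=0$, $x=x^0$. That is, replace $\Phi-\hat\Phi$ by its linear part in $\varepsilon$, and replace $\hat\Phi$ elsewhere by $\Phi^0$. The result is a $T$-periodic linear delay equation

$$\dot\chi=\mathcal A(t)\chi_t+\mathrm{col}\{T_0,0\}\,d.\tag{13}$$

Inequality (3) passes to the linearization on scaling the $\varepsilon_i$ to zero. Section 4.1 therefore shows that all solutions of (13) with $d=0$ tend to zero. A power of the period map is compact, so its spectral radius is less than one. Thus (13) is exponentially stable, say with constant $M_1$ and rate $2\beta$ (Hale and Verduyn Lunel, 1993, Chapters 6 and 8).

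For periodic $d^0$, equation (13) then has a unique periodic solution $\chi^0$, bounded by a constant times $\int_0^T|d^0|$. Define $L[d^0]$ as minus the mean of its $\tilde\theta$-component. For $d^0=\Delta^{\rm T}\Phi^0$ this solution is $\varepsilon=0$, $\tilde\theta=-\Delta$, which proves (10).

System (9) equals (13) plus a remainder bounded by $\mu\|\chi_t\|$. By continuity of $\varphi'$ and $\psi$, any prescribed $\mu>0$ is valid as long as $\chi$, $x-x^0$ and $u'-u$ are small on $[t-\tau_k,t]$. Put $M=M_1/\beta$, and prescribe $\mu$ so that $\mu M\le1$ and $\mu M^2\le\gamma$. Variation of constants and Gronwall's inequality give

$$\|\chi_t\|\le M_1{\rm e}^{-\beta(t-t_1)}\|\chi_{t_1}\|+M_1\int_{t_1}^t{\rm e}^{-\beta(t-s)}|d(s)|\,ds$$

while the smallness condition holds.

Choose first $t_1$ large and then $\nu$ small. By (a) and continuous dependence on $[0,t_1]$, the norm $\|\chi_{t_1}\|$ is as small as desired. So are $d$, $x-x^0$ and $u'-u$ from $t_1-\tau_k$ on. The smallness condition therefore persists for all $t\ge t_1$, and (11) follows.

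Finally, $\chi-\chi^0$ solves (13) forced by $d-d^0$ and the remainder. Hence

$$\limsup|\chi-\chi^0|\le M\big(\limsup|d-d^0|+\mu M\limsup|d|\big).$$

Averaging over a period gives (12). ∎

### 4.3 Sensitivity bounds

**Theorem 2.** *Let Assumptions 1–4 hold, and let $h=\tau_{j+1}-\tau_j$. The estimate $\bar a_j$ has a sensitivity $\kappa_j(\tau)$ to the echo $f(t-\tau)$, independent of the initial data of (2), and*

$$\max_{\tau_j\le\tau\le\tau_{j+1}}|\kappa_j(\tau)|\ge\frac{K_n}{h^n},\qquad \frac1h\int_{\tau_j}^{\tau_{j+1}}|\kappa_j(\tau)|\,d\tau\ge\frac{K_n}{2h^n}.\tag{14}$$

*Moreover, its sensitivity to some single delayed component of $w$ is at least $K_nh^{-n}/|\theta|_1$ in modulus.*

**Proof.** Let $d=bg$. While $|x-x^0|\le1$, one has $d=O(|b|)$. By Assumption 3, for small $b$ this neighbourhood is never left, and $\sup|x-x^0|\to0$ as $b\to0$. Hence $\sup|g-g^0|\to0$.

Apply (12) with $x^1=x^0$, $d^1=0$ and $d^0=bg^0$. Since $\gamma$ is arbitrary, $\bar a_j$ has sensitivity $L_j[g^0]$, where $L_j$ is the entry of $L$ corresponding to $a_j$.

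In particular, $\kappa_j(\tau)=L_j[f^0(\cdot-\tau)]$. This function is continuous because translation is continuous in $L^1$. Applying $L_j$ to (6) and using (10), we obtain

$$\int_{\tau_j}^{\tau_{j+1}}q(\tau)\kappa_j(\tau)\,d\tau=q^{(n-1)}\tag{15}$$

for every polynomial $q$ of degree at most $n-1$. The right side depends on neither the input nor the gains.

The choice $q=q_*$ gives the first inequality in (14), by (7). For the second, take the Chebyshev polynomial of the first kind of degree $n-1$, rescaled to the gap. It satisfies $|q|\le1$ and $q^{(n-1)}\ge\frac12K_nh^{1-n}$. The last assertion follows from $f=\theta^{\rm T}\Phi$ and the linearity of $L_j$. ∎

**Remark 2.** The proof applies to any estimator whose sensitivity is a bounded linear functional of $g^0$ that is exact on the grid in the sense of (10). Polynomials of degree $n-1-m$ give the bound $K_{n-m}h^{m-n}$ for the coefficient of $z^{(m)}(t-\tau_j)$, so all state coefficients are affected. For $n=2$ and $h=0.01$, the first bound in (14) equals $40\,000$.

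To show that $K_n$ is the right constant for this class, consider the corrected estimate

$$\check a_j(t)=\bar a_j(t)+\frac1T\int_{t-T}^tW(s)\big[z^{(n)}(s)-\bar\theta(t)^{\rm T}\Phi(s)\big]ds,\tag{16}$$

where $W$ is a real trigonometric polynomial of period $T$. For a minimum-phase output, (16) is computable from $u$ and $y$ up to a decaying error. The filter $c(D)z=y$ recovers $x$, and one integration by parts removes $z^{(n)}$. On a bounded solution of any grid plant with $\hat\theta\to\theta$, the correction tends to zero. Exactness on the grid is therefore preserved.

**Theorem 3.** *Let $\varphi,\psi$ be absent, and let the grid plant be $p(D)z=u$, with $p$ monic and Hurwitz of degree $n$ and with a minimum-phase output. Let $\tau_i=ih$, $T\ge(k+1)h$ and $|p(0)|\le K_nh^{-n}$. Let $u$ be piecewise continuous and $T$-periodic with no zero Fourier coefficient, e.g. $u(t)=t \bmod T$, and let the gains be admissible. Then for every $j$ and $\gamma>0$ there is $W$ such that the sensitivity of $\check a_j$ to every echo $f(t-\tau)$, $\tau\ge0$, is at most $(K_n+\gamma)h^{-n}$ in modulus.*

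**Proof.** Assumptions 1 and 3 hold because $p$ is Hurwitz. All Fourier coefficients $Z_m$ of $z^0$ are nonzero. If $\Delta^{\rm T}\Phi^0=0$, then a combination of derivatives of Dirac masses at the points $\tau_i$ annihilates $z^0$ by convolution, and so it vanishes modulo $T$. These points are distinct modulo $T$, and $1,s,\dots,s^{n-1},p(s)$ are linearly independent. Hence $\Delta=0$, and Assumption 2 holds.

We construct a real trigonometric polynomial $F$ with $|F^{(n)}|\le(K_n+\gamma)h^{-n}$ and

$$F^{(m)}(\tau_i)=\delta_{ij}\delta_{m0}\ \ (m<n),\qquad F^{(n)}(\tau_i)=(-1)^{n+1}p(0)\,\delta_{ij},\tag{17}$$

where $\delta_{ij}$ is the Kronecker symbol.

On $[\tau_j,\tau_j+h]$, define $F_*$ by $F_*^{(n)}=(-1)^nK_nh^{-n}\,\mathrm{sign}\,q_*$, with zero Cauchy data at the right end. The function $\mathrm{sign}\,q_*$ is orthogonal to all polynomials of degree below $n-1$, since $\mathrm{sign}\sin n\phi$ has no harmonics below the $n$th. Thus (5) with $q=(\sigma-\tau_j)^{n-1-m}$ gives $F_*^{(m)}(\tau_j)=0$ for $1\le m<n$. Then (5) with $q=q_*$ gives $F_*(\tau_j)=1$. Extend $F_*$ evenly about $\tau_j$, by zero over the rest of a period, and periodically. It is of class $C^{n-1}$ and satisfies the first group of conditions (17).

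Choose a continuous periodic function that is bounded by $K_nh^{-n}$, takes the values prescribed for $F^{(n)}$ in (17), and is close to $F_*^{(n)}$ in $L^1$. Approximate it uniformly by a trigonometric polynomial and subtract the mean, which is small. Take the $n$-fold periodic primitive that has the same mean as $F_*$. It is close to $F_*$ in $C^{n-1}$, so it satisfies (17) up to arbitrarily small errors. Adding a small combination of fixed Hermite interpolating trigonometric polynomials removes these errors and yields $F$.

Define $W$ by its Fourier coefficients $W_m=F_m/Z_{-m}$, and write $\langle W,g\rangle=T^{-1}\int_0^TWg$. Then

$$\langle W,(z^0)^{(m)}(\cdot-\sigma)\rangle=(-1)^mF^{(m)}(\sigma),\qquad 0\le m\le n.$$

By (17) and $u=p(D)z^0$, the number $\langle W,\Delta^{\rm T}\Phi^0\rangle$ is the entry of $\Delta$ at $z(t-\tau_j)$.

For the plant with an echo, the bracket in (16) equals $(\theta-\bar\theta(t))^{\rm T}\Phi(s)+bf(s-\tau)$. By (11), $\limsup|\theta-\bar\theta|=O(|b|)$, while $\sup|\Phi-\Phi^0|\to0$ as $b\to0$. Hence, asymptotically in $t$,

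$$\check a_j=\bar a_j+(a_j-\bar a_j)+b(-1)^nF^{(n)}(\tau)+o(|b|).$$

The sensitivity is therefore $(-1)^nF^{(n)}(\tau)$. ∎

## 5. Example

Theorem 2 is a first-order statement. In the following example the weight $b$ stays fixed while the grid is refined. The plant is

$$p(D)z(t)=u(t)+b\,u(t-\tau),\qquad y=Cx,\tag{18}$$

where $p$ is monic and Hurwitz of degree $n$ and the output is minimum phase. The identifier is (2), (4) without $\varphi,\psi$. The candidates are $\tau_j=jh$, $0\le j<N$, with $h=1/N$ and $N$ even. The input is

$$u(t)=\sum_{m\ \mathrm{odd},\ 1\le m<(n+1)N}\rho_m\sin\pi mt,\qquad\rho_m\ne0,\tag{19}$$

for instance a truncated square wave.

For $\tau\in[0,1-h]$, write $\tau=(l+\vartheta)h$ with $l$ an integer and $|\vartheta|\le1/2$. The distance from $\tau$ to the grid is $\delta=|\vartheta|h$. Let $\theta^\circ$ describe (18) with $\tau$ rounded to $lh$. This vector contains the true coefficients and is the answer one would hope to obtain.

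**Theorem 4.** *There are positive constants $b_0,N_0,\gamma_1,\gamma_2$, depending only on $p$, with the following property. For $|b|\le b_0$, even $N\ge N_0$ and $\tau\in[0,1-h]$, the input (19) is persistently exciting. There exist $\theta^*$ and $\lambda^*$, independent of the amplitudes $\rho_m$, such that*

$$\gamma_1\frac{|b|\,\delta}{h^{n+1}}\le\max_j|a_j^*-a_j^\circ|\le|\theta^*-\theta^\circ|\le\gamma_2\frac{|b|\,\delta}{h^{n+1}},\tag{20}$$

*and for all $\lambda\ge\lambda^*$, all $\Gamma>0$ and all initial data,*

$$x(t)-\hat x(t)\to0,\qquad\hat\theta(t)\to\theta^*.$$

**Proof.** We find a grid plant with the same periodic regime as (18), estimate its coefficients, and then apply Lemma 1.

### 5.1 Equivalent grid plant

Let $x^0$ be the periodic solution of (18). It solves the grid plant $\theta^*=\theta^\circ+\Delta$ if and only if

$$\Delta^{\rm T}\Phi^0(t)=b\,[u(t-\tau)-u(t-lh)].\tag{21}$$

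Put $\Omega=2\pi\mathrm iN$. The harmonics of (19) are ${\rm e}^{\Omega\xi t}$, where $\xi$ runs over the midpoints of the cells of length $h$ in $[-\frac{n+1}2,\frac{n+1}2]$. They split into $N$ groups $\{\xi_0,\xi_0+1,\dots,\xi_0+n\}$, with $\xi_0$ a midpoint in $I=[-\frac{n+1}2,-\frac{n-1}2]$. Within a group, the delay $h$ acts as multiplication by $\zeta={\rm e}^{-2\pi\mathrm i\xi_0}$. These numbers are the $N$ roots of $\zeta^N=-1$.

Let $\Delta_{jm}$ be the entry of $\Delta$ at $z^{(m)}(t-jh)$ for $m<n$, and at $u(t-jh)$ for $m=n$. Allow complex entries for the moment, and set

$$A_m(\xi_0)=\Omega^{m-n}\sum_{j=0}^{N-1}\Delta_{jm}\zeta^j .$$

This transformation is invertible, and by Parseval's identity

$$\sum_j|\Delta_{jm}|^2=|\Omega|^{2(n-m)}\frac1N\sum_{\xi_0}|A_m(\xi_0)|^2.\tag{22}$$

Assume $|b|\le1/2$, so that every harmonic of $u$ is present in $z^0$. Comparing harmonics turns (21) into $N$ separate systems of $n+1$ equations:

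$$\sum_{m=0}^{n-1}A_m\xi^m+A_nG(\xi)=b\vartheta\zeta^lG(\xi)R_\vartheta(\xi),\qquad\xi=\xi_0,\dots,\xi_0+n.\tag{23}$$

Here

$$G(\xi)=\frac{\Omega^{-n}p(\Omega\xi)}{1+b\,{\rm e}^{-\Omega\xi\tau}}=\xi^n+O(|b|+h),\qquad R_\vartheta(\xi)=\frac{{\rm e}^{-2\pi\mathrm i\vartheta\xi}-1}{\vartheta},$$

with $R_0(\xi)=-2\pi\mathrm i\xi$. All implied constants depend only on $p$.

The matrix of (23) is within $O(|b|+h)$ of the Vandermonde matrix of the nodes $\xi_0,\dots,\xi_0+n$. The latter has bounded entries and a nonzero determinant independent of $\xi_0$. For small $b_0$ and large $N_0$, the matrices of (23) therefore have uniformly bounded inverses.

It follows that (21) has exactly one solution $\Delta$. It is independent of the amplitudes, and it is real because its conjugate is also a solution. Uniqueness also means that the components of $\Phi^0$ are linearly independent, which is persistent excitation. Finally, $A_m=O(|b\vartheta|)$, so (22) gives the upper bound in (20).

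### 5.2 Size of the spurious coefficients

By (23),

$$A_0(\xi_0)=b\vartheta\zeta^l\big[H_\vartheta(\xi_0)+O(|b|+h)\big],\tag{24}$$

where $H_\vartheta(\xi_0)$ is the value at zero of the polynomial of degree at most $n$ that interpolates $\xi^nR_\vartheta(\xi)$ at the nodes. Lagrange's formula gives

$$H_\vartheta(\xi)=\frac{\xi(\xi+1)\cdots(\xi+n)}{n!}\sum_{r=0}^n(-1)^r\binom nr(\xi+r)^{n-1}R_\vartheta(\xi+r).$$

For $\vartheta=0$, the sum equals $-2\pi\mathrm i(-1)^nn!$. For $0<|\vartheta|\le1/2$, it equals $\vartheta^{-1}{\rm e}^{-2\pi\mathrm i\vartheta\xi}$ times a polynomial with leading coefficient $(1-{\rm e}^{-2\pi\mathrm i\vartheta})^n\ne0$. Thus, for every $\vartheta$, the function $H_\vartheta$ has a nonzero Fourier coefficient on the unit interval $I$.

The function $H_\vartheta(\xi)$ is smooth in $(\vartheta,\xi)$. By compactness, there are $r_0$ and $\gamma_0>0$, depending only on $n$, such that for each $|\vartheta|\le1/2$ some integer $|r|\le r_0$ satisfies

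$$\Big|\int_IH_\vartheta(\xi)\,{\rm e}^{2\pi\mathrm ir\xi}d\xi\Big|\ge2\gamma_0 .$$

For this $r$, take $j\equiv l+r\pmod N$. Fourier inversion, (24) and the midpoint rule give

$$\pm\Omega^{-n}\Delta_{j0}=\frac1N\sum_{\xi_0}\zeta^{-l-r}A_0(\xi_0)=b\vartheta\Big[\int_IH_\vartheta(\xi)\,{\rm e}^{2\pi\mathrm ir\xi}d\xi+O(|b|+h)\Big].$$

After decreasing $b_0$ and increasing $N_0$ if necessary, $|\Delta_{j0}|\ge(2\pi)^n\gamma_0|b\vartheta|h^{-n}$. This is the lower bound in (20).

### 5.3 Convergence of the identifier

Every solution of (18) tends exponentially to $x^0$. It therefore satisfies (1) with $\theta=\theta^*$ and an exponentially decaying $d=z^{(n)}-\theta^{*\rm T}\Phi$. Assumptions 1 and 2 hold for $\theta^*$ by Section 5.1. Assumption 4 holds for all $\lambda$ above some $\lambda^*$, as shown in Section 2. Lemma 1(a), which does not require stability of the grid plant $\theta^*$, completes the proof. ∎

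**Remark 3.** For fixed $b\ne0$, the limits $\theta^*$ approach the true coefficients under refinement if and only if $\delta=o(h^{n+1})$. Refinement itself guarantees only $\delta\le h/2$. The output error gives no warning, since it tends to zero. Nor can other gains give a vanishing state error with a better estimate: by the last paragraph of Section 4.1, $\varepsilon\to0$ implies $\hat\theta\to\theta^*$ for arbitrary $Y_i$ and $\Gamma$.

The input (19) changes with the grid, but this can be avoided.

**Corollary 1.** *Let plant (18) start from rest, with $\tau=1/3$ and $0<|b|\le b_0$. For each power of two $N\ge\max\{N_0,2\}$, fix a gain $\lambda_N$ at or above the threshold of Theorem 4, a matrix $\Gamma_N>0$, and initial data for the identifier. Then there is one real-analytic periodic input, persistently exciting on all these grids, such that for every such $N$*

$$\liminf\,\max_j|\hat a_j(t)-a_j^\circ|\ge\tfrac14\gamma_1|b|\,N^n .$$

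**Proof.** Here $\delta=h/3$, so the lower bound in (20) equals $\gamma_1|b|N^n/3$. We choose successively the amplitudes of $u=\sum_{m\ \rm odd}\rho_m\sin\pi mt$.

Suppose that those with $m<(n+1)N$ are fixed. They define an input $u_N$ of the form (19). Since $p$ is Hurwitz, a uniformly small change of the input produces uniformly small changes of $x$ and of $d=z^{(n)}-\theta^{*\rm T}\Phi$. By (11), there is $\nu_N\in(0,1]$ such that $\sup|u-u_N|\le\nu_N$ implies

$$\limsup|\hat\theta-\theta^*|\le\gamma_1|b|N^n/12 .$$

Require $0<\rho_m\le2^{-m}\nu_N$ for all later amplitudes. Each amplitude is subject to finitely many such constraints, so the choice is possible. The resulting input is analytic and satisfies the stated bound. It contains all harmonics of every $u_N$, so it is persistently exciting on every grid. ∎

## 6. Conclusions

The requirement in Furtat and Orlov (2020) that the delays belong to the candidate set cannot be replaced by the requirement that this set be fine. For companion-form plants in a stable periodic regime, a gap $h$ between candidates gives the gradient identifier a worst-case echo sensitivity of at least $4^{n-1}(n-1)!\,h^{-n}$. This holds for every persistently exciting periodic input and all admissible gains, and the constant is sharp in the class of estimators with a linear response. In the example, consistency requires the delay to lie within $o(h^{n+1})$ of the grid.

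The bound for arbitrary inputs and gains is of first order in the off-grid weight. Divergence at a fixed weight is proved for the inputs of Section 5. Methods that estimate a known number of delays directly (Drakunov et al., 2006; Ollivier et al., 2007) need not respond linearly and are not covered by Theorem 2.
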